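# Exact Parameter Ranges for Block Preconditioned SSOR Methods for *H*-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the block SSOR method for an $H$-matrix system after block scaling and preconditioning by $I+S$, where $S$ eliminates any set of off-diagonal blocks with parameters $\alpha_{ij}$. For $0<\omega\le1$, the preconditioned spectral radius is at most that of SSOR for the comparison matrix whenever $|1-\alpha_{ij}|+\theta|\alpha_{ij}|\le1$. Here $\theta\le1$ is an explicit function of $\omega$ and of the latter radius. For real parameters this gives the interval $[0,2/(1+\theta)]$, which extends beyond $1$ when $\omega<1$ and cannot be enlarged, even for $M$-matrices. For $1<\omega<2$, no nonzero real parameter guarantees such a comparison. For nonnegative parameters and $0<\omega<2$, we also determine the exact convergence domain over all $H$-matrices with a given bound on the Jacobi radius of the comparison matrix. These results correct and extend a theorem of Pu and Wang.

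## 1. Introduction

Consider a linear system
$$Ax=f,\qquad A=(A_{ij})_{i,j=1}^m\in\mathbb C^{n\times n},$$
whose diagonal blocks $A_{ii}$ are square and nonsingular. For a matrix $X$ partitioned in this way, let $X_D$, $X_L$, $X_U$ be its block diagonal, strictly block lower and strictly block upper parts. As usual we write $A=D-L-U$, with $D=A_D$, $L=-A_L$ and $U=-A_U$.

If $X_D$ is nonsingular, the block Jacobi matrix of $X$ is $F=I-X_D^{-1}X$. For $0<\omega<2$, the block SSOR matrix of $X$ is
$$\mathscr L_\omega(X)=(I-\omega F_U)^{-1}(I-\omega F_L)^{-1}\big((1-\omega)I+\omega F_L\big)\big((1-\omega)I+\omega F_U\big).\tag{1}$$
It does not change when $X$ is multiplied on the left by a nonsingular block diagonal matrix. Throughout, $\sigma=(1-\omega)^2$.

Given numbers $\alpha_{ij}$, define $S$ by $S_{ii}=0$ and $S_{ij}=-\alpha_{ij}A_{ii}^{-1}A_{ij}$ for $i\ne j$, and put
$$P_1=I+S,\qquad P=(I+S)D^{-1}.\tag{2}$$
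Preconditioning $A$ by $P$ amounts to scaling it to $D^{-1}A$ and then applying $P_1$. The two preconditioners coincide when $D=I$.

Following work of Alanelli and Hadjidimos [1] on block elimination, Pu and Wang [2] studied $P_1$ with one block $(i,k)$ and one parameter $\alpha_i$ in each block row. They assume that $A$ is an $H$-matrix with unit diagonal, that $0<\omega\le1$, and that
$$|\alpha_i|<h_i=\Big(\big\|\langle A_{ii}\rangle^{-1}|A_{ik}|\big\|_\infty\big(2\|\langle A\rangle^{-1}\|_\infty-1\big)\Big)^{-1},\tag{3}$$
where $\langle A\rangle$ is the comparison matrix. They prove convergence. Their main result [2, Theorem 14] is a chain of inequalities leading from $\rho(\mathscr L_\omega(P_1A))$ to $\rho(\mathscr L_\omega(\langle A\rangle))<1$. Condition (3) is not sufficient for this chain, as Examples 15 and 16 show.

For the point Gauss–Seidel and AOR methods, preconditioners of this kind have a long history [3–5]. The most general comparison theorems that we know are those of Wang and Song [6] and Song [7]. They treat $M$-matrices, relaxation parameters at most $1$, and nonnegative preconditioners for which the preconditioned matrix remains a $Z$-matrix. In general the last condition confines the $\alpha_{ij}$ to $[0,1]$. Larger parameters occur in convergence theorems, for example in [4, 8]. For SSOR without preconditioning, convergence for $H$-matrices is due to Alefeld and Varga [9], and the exact convergence domain to Neumaier and Varga [10]; see also [11].

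We determine the parameter ranges for $P$ exactly. For an $H$-matrix $A$ put
$$\widehat D=\langle D\rangle,\qquad \widehat C=|L|+|U|,\qquad J=\widehat D^{-1}\widehat C,\qquad \nu=\rho(J)<1.$$
For $0<\omega\le1$ put
$$\widehat\rho=\rho(\mathscr L_\omega(\langle A\rangle)),\qquad \theta=\frac{\widehat\rho-\sigma}{\omega(\widehat\rho+1-\omega)},\tag{4}$$
with $\theta=1$ when $\omega=1$. Finally, let
$$\kappa(\tau)=\max\{|1-\alpha_{ij}|+\tau|\alpha_{ij}|:\ i\ne j,\ A_{ij}\ne0\},\tag{5}$$
the maximum of the empty set being $0$. Our main result, Theorem 13, is a chain of inequalities whose two ends give
$$\rho(\mathscr L_\omega(PA))\le\sigma+\kappa(\theta)(\widehat\rho-\sigma)\le\widehat\rho\qquad\text{if }0<\omega\le1\text{ and }\kappa(\theta)\le1.$$
The block pattern of $S$ is arbitrary and no unit diagonal is needed. Moreover, $PA$ need not be a $Z$-matrix when $A$ is one. Theorem 14 shows that the parameter region and the restriction $\omega\le1$ are both sharp.

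Theorem 8 gives the exact convergence domain for nonnegative parameters, including $\omega>1$. The unscaled preconditioner $P_1$ is treated in Corollaries 9 and 12.

The middle term of the chain involves the following matrix. Let $J'$ and $\overline S$ have blocks $|1-\alpha_{ij}|J_{ij}$ and $|\alpha_{ij}|J_{ij}$ off the diagonal, and zero diagonal blocks. Set
$$G_\alpha=J'+\overline SJ.\tag{6}$$
If all $\alpha_{ij}\in[0,1]$, then $I-G_\alpha=(I+\overline S)\widehat D^{-1}\langle A\rangle$ is the preconditioned comparison matrix. When also $D=I$, it is the matrix $P_2\langle A\rangle$ of [2].

## 2. Preliminaries

Moduli and inequalities are entrywise, and $e=(1,\dots,1)^T$. A $Z$-matrix is a real matrix with nonpositive off-diagonal entries. An $M$-matrix is a nonsingular $Z$-matrix with nonnegative inverse. The comparison matrix $\langle X\rangle$ has diagonal entries $|x_{pp}|$ and off-diagonal entries $-|x_{pq}|$, and $X$ is an $H$-matrix if $\langle X\rangle$ is an $M$-matrix. We use the following standard facts freely.

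**Lemma 1** (see [12, 13]).

(a) *If $|X|\le Y$, then $\rho(X)\le\rho(Y)$.*

(b) *Let $Y\ge0$. Then $\rho(Y)$ is an eigenvalue of $Y$, and $sI-Y$ is an $M$-matrix for $s>\rho(Y)$. If $v>0$ and $Yv\le sv$, then $\rho(Y)\le s$; if $Yv<sv$, then $\rho(Y)<s$.*

(c) *Principal submatrices of an $M$-matrix $Z$ are $M$-matrices. A $Z$-matrix $Z'\ge Z$ is an $M$-matrix with $(Z')^{-1}\le Z^{-1}$, and $\rho(I-(Z')^{-1}Z)<1$.*

(d) *If $X$ is an $H$-matrix, then $|X^{-1}|\le\langle X\rangle^{-1}$.*

**Lemma 2.** *Let $|H|\le G$ and $\rho(G)<1$, and put $F=(I-G_D)^{-1}(G_L+G_U)$. Then $I-H$ is an $H$-matrix, the modulus of its Jacobi matrix is at most $F$, and $\rho(F)\le\rho(G)$. For $0<\omega\le1$,*
$$\rho(\mathscr L_\omega(I-H))\le\rho(\mathscr L_\omega(\langle I-H\rangle))\le\rho(\mathscr L_\omega(I-G)).$$

*Proof.* We have $\langle I-H\rangle\ge I-G$, and $I-G$ is an $M$-matrix. So $I-H$ is an $H$-matrix. Let $F_1$ and $F_2$ be the Jacobi matrices of $I-H$ and $\langle I-H\rangle$. Lemma 1(c),(d), applied to the diagonal blocks, gives $|F_1|\le F_2\le F$.

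For $\omega\le1$, formula (1) is a polynomial with nonnegative coefficients in the two nilpotent parts of the Jacobi matrix. This proves the displayed inequalities.

If $\rho(G)<s<1$ and $v=(sI-G)^{-1}e$, then $v>0$ and $(G_L+G_U)v\le sv-G_Dv\le s(I-G_D)v$. Hence $\rho(F)\le s$. □

For $\lambda\ne\sigma$ define
$$a=a(\lambda)=\frac{\omega(\lambda+1-\omega)}{\lambda-\sigma},\qquad b=b(\lambda)=\frac{(1-\sigma)\sqrt\lambda}{\lambda-\sigma},$$
with the positive root when $\lambda>0$ and either root otherwise. For $F$ with $F_D=0$ put
$$W_F(\lambda)=b^2F_L(I-aF_L)^{-1}F_U(I-aF_U)^{-1},\qquad K_F(\lambda)=\begin{pmatrix}aF_L&bF_U\\ bF_L&aF_U\end{pmatrix}.$$
The next lemma is a form of the factorization used by Neumaier and Varga [10].

**Lemma 3.** *If $F_D=0$ and $\lambda\ne\sigma$, then*
$$\det(\lambda I-\mathscr L_\omega(I-F))=(\lambda-\sigma)^n\det(I-W_F(\lambda))=(\lambda-\sigma)^n\det(I-K_F(\lambda)).$$

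*Proof.* Expanding (1) gives
$$\begin{aligned}(I-\omega F_L)(I-\omega F_U)(\lambda I-\mathscr L_\omega(I-F))&=(\lambda-\sigma)I-\omega(\lambda+1-\omega)F+\omega^2(\lambda-1)F_LF_U\\&=(\lambda-\sigma)\big[(I-aF_L)(I-aF_U)-b^2F_LF_U\big]\\&=(\lambda-\sigma)(I-aF_L)(I-W_F(\lambda))(I-aF_U).\end{aligned}$$
The triangular factors have determinant $1$, which gives the first equality. The second follows by taking the Schur complement of $I-aF_L$ in $I-K_F(\lambda)$. □

**Lemma 4.** *Let $0<\omega\le1$, $F\ge0$, $F_D=0$ and $\lambda>\sigma$.*

(a) *$\rho(\mathscr L_\omega(I-F))<\lambda$ if and only if $\rho(K_F(\lambda))<1$.*

(b) *If $\lambda\le1$, then $1\le a\le b$ and $a\rho(F)\le\rho(K_F(\lambda))\le b\rho(F)$.*

*Proof.* (a) On $(\sigma,\infty)$ the function $a$ is positive and nonincreasing, and $b$ is positive and strictly decreasing. As $\lambda\to\infty$, $K_F(\lambda)$ tends to a nilpotent matrix.

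If $\rho(K_F(\lambda))\ge1$, then $\rho(K_F(\lambda'))=1$ for some $\lambda'\ge\lambda$. By Lemma 3, $\lambda'$ is an eigenvalue of $\mathscr L_\omega(I-F)$. Conversely, suppose that the nonnegative matrix $\mathscr L_\omega(I-F)$ has spectral radius $\lambda'\ge\lambda$. Then $1$ is an eigenvalue of $K_F(\lambda')$, and $K_F(\lambda')\le K_F(\lambda)$.

(b) We have
$$a-1=\frac{(1-\omega)(1-\lambda)}{\lambda-\sigma},\qquad b-a=\frac{\omega(1-\sqrt\lambda)(\sqrt\lambda-1+\omega)}{\lambda-\sigma}.\tag{7}$$
Both are nonnegative. Also $\begin{pmatrix}F_L&F_U\\F_L&F_U\end{pmatrix}$ has spectral radius $\rho(F)$, which gives the two bounds. □

Let $A$ be an $H$-matrix and $0<\omega\le1$. The determinant of (1) is $\sigma^n$, and $a(1)=b(1)=1$. So Lemma 4 with $F=J$ gives
$$\sigma\le\widehat\rho<1,\qquad \nu\le\theta=\lim_{\lambda\downarrow\widehat\rho}\frac1{a(\lambda)}\le1.\tag{8}$$
By (7), $\theta<1$ when $\omega<1$.

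The following lemma is the convergence theorem of [10]; see [11] for the boundary of the domain. We include a proof because we need the boundary case.

**Lemma 5.** *Let $F_D=0$, $\rho(|F|)\le\mu<1$ and $0<\omega<2$. If*
$$\mu\omega^2\le1+\sigma,\tag{9}$$
*then $\rho(\mathscr L_\omega(I-F))<1$.*

Condition (9) holds for all $\omega\in(0,2)$ if $\mu\le1/2$. Otherwise it means $\omega\le2/(1+\sqrt{2\mu-1})$.

*Proof.* By the preceding remark we may assume $\mu>0$. Let $|\lambda|\ge1$. Then $|b|\le1$. The function $a$ maps $\{|\lambda|\ge1\}$ into the closed disc whose diameter joins $a(1)=1$ and $a(-1)=\omega^2/(1+\sigma)$. Hence $|a|\le1/\mu$.

Put $V(s)=\sum_{j,k\ge1}s^{j+k}|F_L|^j|F_U|^k$, a finite sum. Since
$$(I-s|F_L|)(I-V(s))(I-s|F_U|)=I-s|F|,$$
the number $1$ is not an eigenvalue of $V(s)\ge0$ for $0\le s<1/\mu$. As $V(0)=0$, continuity gives $\rho(V(1/\mu))\le1$. Now $|W_F(\lambda)|\le\mu^2V(1/\mu)$, so $\rho(W_F(\lambda))<1$. By Lemma 3, $\lambda$ is not an eigenvalue of $\mathscr L_\omega(I-F)$. □

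Let $A$ be an $H$-matrix and $\kappa,\tau\ge0$. We call $G\ge0$ *$(\kappa,\tau)$-dominated* if there is a matrix $T\ge0$ with $T_D=0$ such that
$$G\le\kappa J-T(\tau\widehat D-\widehat C).\tag{10}$$

**Lemma 6.** *Let $A$ be an $H$-matrix.*

(a) *If $G$ is $(\kappa,\tau)$-dominated and $\tau>\nu$, then $\rho(G)\le\kappa\nu$.*

(b) *We have $|I-PA|\le G_\alpha$, and $G_\alpha$ is $(\kappa(\tau),\tau)$-dominated for every $\tau\ge0$. Consequently $\rho(G_\alpha)\le\nu\kappa(\nu)$.*

*Proof.* (a) For $\nu<s\le\tau$ let $v=(sI-J)^{-1}\widehat D^{-1}e>0$. Then $s\widehat Dv=\widehat Cv+e>0$, so $(\tau\widehat D-\widehat C)v\ge0$. Thus $Gv\le\kappa Jv\le\kappa sv$. Let $s\downarrow\nu$.

(b) Put $B=D^{-1}(L+U)$. Then $|B|\le J$, $S_{ij}=\alpha_{ij}B_{ij}$ for $i\ne j$, and $I-PA=(B-S)+SB$. This gives the first claim.

With $T=\overline S\widehat D^{-1}$, the right side of (10) for $\kappa=\kappa(\tau)$ is $\kappa(\tau)J-\tau\overline S+\overline SJ$, which is at least $G_\alpha$. The last claim follows from (a) as $\tau\downarrow\nu$. □

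Our extremal examples are weighted cycles, as in the unpreconditioned theory [10, 14]. Let $\Pi$ be the $n\times n$ matrix with ones on the first subdiagonal, $\varepsilon=\pm1$ in position $(1,n)$, and zeros elsewhere. For $0<t<1$ take the point partition of $A=I-t\Pi$. This is an $H$-matrix with $\nu=t$, and an $M$-matrix if $\varepsilon=1$. If all $\alpha_{ij}=\alpha$, then $P=P_1=I+\alpha t\Pi$ and
$$PA=I-(1-\alpha)t\Pi-\alpha t^2\Pi^2.\tag{11}$$
If $n$ is even and $\alpha>1$, conjugation by $\operatorname{diag}((-1)^k)$ turns (11) into
$$I-|1-\alpha|t\Pi-|\alpha|t^2\Pi^2.\tag{12}$$
A diagonal similarity does not change the spectrum of the SSOR matrix.

## 3. Convergence Results

**Theorem 7.** *Let $A$ be an $H$-matrix, let the $\alpha_{ij}$ be complex, and suppose that $\mu=\nu\kappa(\nu)<1$. Then $PA$ is an $H$-matrix, and $\rho(\mathscr L_\omega(PA))<1$ for every $\omega\in(0,2)$ satisfying (9).*

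*Proof.* By Lemmas 6(b) and 2, $PA$ is an $H$-matrix whose Jacobi matrix $F$ satisfies $\rho(|F|)\le\mu$. Apply Lemma 5. □

For nonnegative parameters this gives the exact domain, boundary included.

**Theorem 8.** *Let $0<\nu_0<1$, $0<\omega<2$ and $\overline\alpha\ge0$. The following statements are equivalent.*

(a) *For every partitioned $H$-matrix $A$ with $\nu\le\nu_0$ and all $\alpha_{ij}\in[0,\overline\alpha]$, the matrix $\mathscr L_\omega(PA)$ exists and has spectral radius less than $1$.*

(b) *$\overline\alpha\nu_0<1$ and $\omega^2\nu_0\max\{1,(1+\nu_0)\overline\alpha-1\}\le1+(1-\omega)^2$.*

*Proof.* Put $\mu_0=\nu_0\max\{1,(1+\nu_0)\overline\alpha-1\}$. Then $\mu_0<1$ if and only if $\overline\alpha\nu_0<1$. The function $\alpha\mapsto|1-\alpha|+\nu_0\alpha$ is convex, so $\nu\kappa(\nu)\le\mu_0$ in the setting of (a). Thus (b) implies (a) by Theorem 7.

Suppose that $\overline\alpha\nu_0\ge1$. In (11) take $n=4$, $\varepsilon=1$, $t=\nu_0$ and $\alpha=1/\nu_0$. Then $P=I+\Pi$ is singular and $PA$ has unit diagonal. A null vector of $PA$ is a fixed vector of $\mathscr L_\omega(PA)$, so (a) fails.

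Suppose next that $\mu_0\omega^2>1+\sigma$. Take $n\ge4$ even, $\varepsilon=-1$ and $t=\nu_0$. Take $\alpha=0$ if $\overline\alpha\le2/(1+\nu_0)$, and $\alpha=\overline\alpha>1$ otherwise. By (11) and (12), $PA$ is diagonally similar to $I-F$, where
$$F=p\Pi+q\Pi^2,\qquad p=|1-\alpha|t>0,\qquad q=\alpha t^2,\qquad p+q=\mu_0.$$
Here $F_L\ge0$ and $F_U\le0$. Also $F_U^2=0$, because $F_U$ is supported in rows $1,2$ and columns $n-1,n$. For $\lambda\le-1$ we have $a>0$ and $b^2<0$. Hence
$$W_F(\lambda)=|b|^2F_L(I-aF_L)^{-1}|F_U|\ge0.$$

Take $\lambda=-1$, so that $a(p+q)>1$. The entries $g_0,\dots,g_{n-1}$ of the first column of $(I-aF_L)^{-1}$ satisfy
$$g_0=1,\qquad g_1=ap,\qquad g_j=ap\,g_{j-1}+aq\,g_{j-2}.$$
The positive root $z$ of $z^2=apz+aq$ exceeds $1$, and induction gives $g_j\ge\min\{1,ap/z\}z^j$.

The $(n,n)$ entry of $W_F(-1)$ is at least $|b|^2p\,g_{n-1}/a$. Therefore $\rho(W_F(-1))>1$ for large $n$. Fix such an $n$. Since $W_F(\lambda)\to0$ as $\lambda\to-\infty$, there is a $\lambda<-1$ with $\rho(W_F(\lambda))=1$. By Lemma 3 this $\lambda$ is an eigenvalue of $\mathscr L_\omega(PA)$, so (a) fails. □

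The same lemmas extend the convergence theorem of [2] to overrelaxation.

**Corollary 9.** *Let $A$ be an $H$-matrix with unit diagonal, and let $r=\langle A\rangle^{-1}e$. Suppose that $|S|(2r-e)<e$, which holds in the setting of (3). Then*
$$\mu=\rho\big(\widehat D^{-1}(\widehat C+|S||A|)\big)<1,$$
*and $\rho(\mathscr L_\omega(P_1A))<1$ for every $\omega\in(0,2)$ satisfying (9).*

*Proof.* Put $G=\widehat D^{-1}(\widehat C+|S||A|)$. Then $|I-D^{-1}P_1A|=|D^{-1}(L+U-SA)|\le G$. Since $|A|r=2r-e$ and $\widehat Cr+e=\widehat Dr$, the hypothesis gives $Gr<r$. Apply Lemmas 2 and 5.

In the setting of (3), the hypothesis follows from $0\le2r-e\le(2\|\langle A\rangle^{-1}\|_\infty-1)e$ and Lemma 1(d). □

## 4. Comparison Results of Spectral Radius

We first prove a comparison theorem that does not refer to a particular preconditioner. Its essential feature is that $\tau$ may be smaller than $1$.

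**Theorem 10.** *Let $A$ be an $H$-matrix and $0<\omega\le1$. Let $|H|\le G$, where $G$ is $(\kappa,\tau)$-dominated, $0<\kappa\le1$, and either $\tau>\theta$ or $\tau=1$. Then $I-H$ is an $H$-matrix and*
$$\rho(\mathscr L_\omega(I-H))\le\rho(\mathscr L_\omega(\langle I-H\rangle))\le\rho(\mathscr L_\omega(I-G))\le\sigma+\kappa(\widehat\rho-\sigma).$$

*Proof.* By (8), $\tau>\nu$, so $\rho(G)<1$ by Lemma 6(a). In view of Lemma 2, only the last inequality needs proof.

Choose $\lambda\in(\widehat\rho,1)$ so close to $\widehat\rho$ that $1/a(\lambda)\le\tau$, and write $a=a(\lambda)$, $b=b(\lambda)$. By Lemma 4, $1\le a\le b$ and $\rho(K_J(\lambda))<1$. Applying $(I-K_J(\lambda))^{-1}$ to the vector with both halves equal to $\widehat D^{-1}e$ gives positive vectors $y,x$ with
$$\widehat Dy=a|L|y+b|U|x+e,\qquad \widehat Dx=b|L|y+a|U|x+e.\tag{13}$$
It follows that
$$\widehat D(bx-ay)=(b^2-a^2)|L|y+(b-a)e\ge0,$$
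$$\widehat D(by-ax)=(b^2-a^2)|U|x+(b-a)e\ge0.$$
Since $\widehat D^{-1}\ge0$, we obtain
$$y\le ay\le bx\le\frac{b^2}{a}y,\qquad x\le ax\le by\le\frac{b^2}{a}x.\tag{14}$$

Fix a block index $i$, and define a positive vector $w$ by its blocks:
$$w_j=ay_j\ \ (j<i),\qquad w_i=y_i,\qquad w_j=bx_j\ \ (j>i).$$
By (14), $w\le bx\le(b^2/a)y$.

If $k<i$, then $w_j=ay_j$ for all $j\le k$. So (13) gives
$$(\widehat Cw)_k\le(a|L|y+b|U|x)_k\le(\widehat Dy)_k=a^{-1}(\widehat Dw)_k.$$
If $k>i$, then $w_j=bx_j$ for all $j\ge k$. So (13) gives
$$(\widehat Cw)_k\le\Big(\frac{b^2}{a}|L|y+b|U|x\Big)_k\le\frac ba(\widehat Dx)_k=a^{-1}(\widehat Dw)_k.$$
In both cases $(\widehat Dw)_k\ge0$. As $a^{-1}\le\tau$, we conclude that $((\tau\widehat D-\widehat C)w)_k\ge0$ for all $k\ne i$.

Because $T\ge0$ and $T_{ii}=0$, inequality (10) now yields
$$(G_Dy+aG_Ly+bG_Ux)_i=(Gw)_i\le\kappa(Jw)_i=\kappa(aJ_Ly+bJ_Ux)_i<\kappa y_i.$$
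Relations (13) and (14) are unchanged if we exchange $x$ with $y$ and $|L|$ with $|U|$. Hence the same argument, with the block order reversed, applies to the vector with blocks $by_j$ $(j<i)$, $x_i$ and $ax_j$ $(j>i)$. Since $i$ was arbitrary,
$$G_Dy+aG_Ly+bG_Ux<\kappa y,\qquad G_Dx+bG_Ly+aG_Ux<\kappa x.\tag{15}$$

Let $F=(I-G_D)^{-1}(G_L+G_U)$ be the Jacobi matrix of $I-G$. Since $\kappa\le1$, we have $\kappa y-G_Dy\le\kappa(I-G_D)y$, and likewise for $x$. Multiplying by the nonnegative nonsingular matrix $(I-G_D)^{-1}$ therefore turns (15) into
$$K_F(\lambda)\begin{pmatrix}y\\x\end{pmatrix}<\kappa\begin{pmatrix}y\\x\end{pmatrix}.$$
Thus $\rho(K_F(\lambda))<\kappa$.

Put $\lambda'=\sigma+\kappa(\lambda-\sigma)\in(\sigma,\lambda]$. The numerators of $a$ and $b$ increase with $\lambda$, so $a(\lambda')\le a/\kappa$ and $b(\lambda')\le b/\kappa$. Hence $\rho(K_F(\lambda'))<1$. Lemma 4(a) gives $\rho(\mathscr L_\omega(I-G))<\lambda'$. Let $\lambda\downarrow\widehat\rho$. □

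The case $\kappa=\tau=1$ already gives the block SSOR counterpart of the general AOR theorem [7, Theorem 3.2].

**Corollary 11.** *Let $A$ be an $M$-matrix and $0<\omega\le1$. Let $Q=D^{-1}+T$ with $T\ge0$ and $T_D=0$. If $QA$ is a $Z$-matrix, then $\rho(\mathscr L_\omega(QA))\le\rho(\mathscr L_\omega(A))<1$.*

*Proof.* Put $H=I-QA=J-T(\widehat D-\widehat C)$. Its diagonal blocks are those of $T\widehat C\ge0$, and its other blocks are nonnegative by hypothesis. Apply Theorem 10 with $G=H$ and $\kappa=\tau=1$. □

The same case provides a valid replacement for (3) for the unscaled preconditioner.

**Corollary 12.** *Let $A$ be an $H$-matrix with unit diagonal and $0<\omega\le1$. Let $\beta_i$ be the largest $\beta\ge0$ with*
$$|A_{ii}^{-1}-\beta A_{ii}^{-2}|+\beta|A_{ii}^{-2}|\le\langle A_{ii}\rangle^{-1}.\tag{16}$$
*Then $\beta_i>0$, and $\beta_i=1$ if $A_{ii}=I$. If $0\le\alpha_{ij}\le\beta_i$ for all $i\ne j$, then*
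$$\rho(\mathscr L_\omega(P_1A))\le\rho(\mathscr L_\omega(\langle D^{-1}P_1A\rangle))\le\widehat\rho<1.$$

*Proof.* By convexity, the solutions $\beta\ge0$ of (16) form a compact interval containing $0$. It is $[0,1]$ if $A_{ii}=I$.

Write $A_{ii}=I-E_i$. Let $u$, $v$, $\widehat u$ be corresponding entries of
$$A_{ii}^{-1}=\sum_{k\ge0}E_i^k,\qquad A_{ii}^{-2}=\sum_{k\ge0}(k+1)E_i^k,\qquad \langle A_{ii}\rangle^{-1}=\sum_{k\ge0}|E_i|^k.$$
If $|u|<\widehat u$, this entry of (16) holds for small $\beta$. If $|u|=\widehat u$, all nonzero terms of the series for $u$ have the same argument. Then $v=su$ for some $s\ge1$, and this entry of (16) holds for $\beta\le1/s$. Hence $\beta_i>0$.

Put $C=L+U$ and $R=D^{-1}S$, so that $R_{ij}=\alpha_{ij}A_{ii}^{-2}C_{ij}$. Then
$$H=I-D^{-1}P_1A=(D^{-1}C-RD)+RC,$$
and for $i\ne j$,
$$(D^{-1}C-RD)_{ij}=(A_{ii}^{-1}-\alpha_{ij}A_{ii}^{-2})C_{ij}+R_{ij}E_j.$$
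Let $T_{ii}=0$ and $T_{ij}=\alpha_{ij}|A_{ii}^{-2}||C_{ij}|$, so that $|R|\le T$. By (16), the modulus of the last block is at most
$$J_{ij}-T_{ij}+T_{ij}|E_j|=J_{ij}-T_{ij}\langle A_{jj}\rangle.$$
Thus $|H|\le J-T(\widehat D-\widehat C)$. Apply Theorem 10 with $G=|H|$ and $\kappa=\tau=1$. □

We now come to the main result.

**Theorem 13.** *Let $A$ be an $H$-matrix and $0<\omega\le1$, and let $\widehat\rho$ and $\theta$ be given by (4). Suppose that the complex parameters satisfy*
$$|1-\alpha_{ij}|+\theta|\alpha_{ij}|\le1\qquad\text{whenever } i\ne j\text{ and }A_{ij}\ne0.\tag{17}$$
*Then $PA$ is an $H$-matrix and, with $\kappa=\kappa(\theta)$,*
$$\rho(\mathscr L_\omega(PA))\le\rho(\mathscr L_\omega(\langle PA\rangle))\le\rho(\mathscr L_\omega(I-G_\alpha))\le\sigma+\kappa(\widehat\rho-\sigma)\le\widehat\rho<1.\tag{18}$$
*For real parameters, (17) means $0\le\alpha_{ij}\le2/(1+\theta)$. If $A$ is an $M$-matrix, then $\widehat\rho=\rho(\mathscr L_\omega(A))$.*

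*Proof.* By Lemma 6(b) and (8), $\rho(G_\alpha)\le\nu\kappa(\nu)\le\nu\kappa<1$. Lemma 2 shows that $PA$ is an $H$-matrix and gives the first two inequalities.

For $0<s<1$ put $\kappa_s=s\kappa+1-s\in(s\kappa,1]$. If $\omega=1$, take $\tau=1=\theta$. If $\omega<1$, take $\tau>\theta$ so close to $\theta$ that $s\kappa(\tau)\le\kappa_s$. In both cases $sG_\alpha$ is $(\kappa_s,\tau)$-dominated by Lemma 6(b). Theorem 10 gives
$$\rho(\mathscr L_\omega(I-sG_\alpha))\le\sigma+\kappa_s(\widehat\rho-\sigma).$$
The diagonal blocks of $I-G_\alpha$ are nonsingular, so we may let $s\uparrow1$. This proves the third inequality. The last two follow from $\kappa\le1$ and (8). □

The theorem can be used without knowing $\widehat\rho$. Suppose that $\nu>0$, and put $\lambda=\sigma+(1-\sigma)\nu$. Then $b(\lambda)\nu=\sqrt\lambda<1$. By Lemma 4, $\widehat\rho<\lambda$, and hence $\theta\le1/a(\lambda)=\nu/(1-\omega+\omega\nu)$. So (18) holds whenever
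$$0\le\alpha_{ij}\le1+\frac{(1-\omega)(1-\nu)}{1-\omega+(1+\omega)\nu}.$$

The hypotheses on the parameters in Theorem 13 cannot be relaxed. In the next theorem, a *cyclic $M$-matrix* is a matrix $I-t\Pi$ with $\varepsilon=1$ and $0<t<1$, taken with the point partition. For these matrices $P=P_1$, and $S$ has at most one nonzero entry in each row, as in [2].

**Theorem 14.**

(a) *Let $0<\omega\le1$, $\sigma<\rho_0<1$ and $\theta_0=1/a(\rho_0)$. Let $\alpha\in\mathbb C$ satisfy $|1-\alpha|+\theta_0|\alpha|>1$, and take all $\alpha_{ij}=\alpha$. Then there is a cyclic $M$-matrix $A$ with*
$$\rho(\mathscr L_\omega(A))=\rho_0<\rho(\mathscr L_\omega(\langle PA\rangle)).$$
*If $\alpha$ is real, $A$ can be chosen so that also $\rho(\mathscr L_\omega(PA))>\rho_0$.*

(b) *Let $1<\omega<2$, and let $\alpha\ne0$ be real. Then there are a cyclic $M$-matrix $A$ and parameters $\alpha_{ij}\in\{0,\alpha\}$ with $\rho(\mathscr L_\omega(PA))>\rho(\mathscr L_\omega(A))$.*

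*Proof.* For a cyclic $M$-matrix, $W_{t\Pi}(\lambda)$ has rank at most one. Computing its trace gives
$$\det(I-W_{t\Pi}(\lambda))=1-b^2a^{n-2}t^n.\tag{19}$$

First let $\alpha<0$, and take $n=2$ and both parameters equal to $\alpha$. By (19), for every $\omega\in(0,2)$,
$$\rho(\mathscr L_\omega(I-t\Pi))=\tfrac14\Big((1-\sigma)t+\sqrt{(1-\sigma)^2t^2+4\sigma}\Big)^2.$$
This increases strictly from $\sigma$ to $1$ as $t$ runs through $(0,1)$, so it takes every value $\rho_0\in(\sigma,1)$. The matrix $PA=\langle PA\rangle$ has Jacobi matrix $\widetilde t\,\Pi$, where
$$\widetilde t=\frac{(1-\alpha)t}{1-\alpha t^2}\in(t,1).$$
This proves both parts for $\alpha<0$.

(a) Let $n\ge4$ be even, and put $t=t_n=\big(b(\rho_0)^2a(\rho_0)^{n-2}\big)^{-1/n}$. By (7), $t_n<1$, and clearly $t_n\to\theta_0$. The function $b^2a^{n-2}$ decreases strictly on $(\sigma,\infty)$. So, by (19), $\rho_0$ is the only eigenvalue of $\mathscr L_\omega(A)\ge0$ in that interval. Hence it is the spectral radius.

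By (11), $\langle PA\rangle=I-F$ with $F=|1-\alpha|t_n\Pi+|\alpha|t_n^2\Pi^2$. Moreover,
$$a(\rho_0)\rho(F)=\frac{t_n}{\theta_0}\big(|1-\alpha|+|\alpha|t_n\big)\longrightarrow|1-\alpha|+\theta_0|\alpha|>1.$$
For large $n$ we therefore have $a(\lambda)\rho(F)>1$ for some $\lambda\in(\rho_0,1)$. Lemma 4 gives $\rho(\mathscr L_\omega(I-F))\ge\lambda>\rho_0$.

If $\alpha$ is real and nonnegative, the hypothesis forces $\alpha>1$. Then $PA$ is diagonally similar to $I-F$ by (12), which proves the last claim of (a).

(b) Let $\alpha>0$, $n=3$ and $s=\omega-1\in(0,1)$. By (19), the characteristic polynomial of $\mathscr L_\omega(A)$ is
$$\chi_t(\lambda)=(\lambda-s^2)^3-t^3(1+s)^3(1-s)^2\lambda(\lambda-s).$$
At $t=1$ it factors as
$$\chi_1(\lambda)=(\lambda-1)(\lambda^2-\eta\lambda+s^6),\qquad \eta=s+s^2-2s^3+s^4+s^5>0.$$
Since $s^6<1$ and $1+s^6-\eta=(1-s)(1-s^2)(1+s^3)>0$, the roots of the quadratic factor lie in the open unit disc. Also $\chi_t(1)>0$ for $t<1$. Hence, for $t<1$ close to $1$, the spectral radius of $\mathscr L_\omega(A)$ is a simple real root $\lambda_t\in(\sigma,1)$ of $\chi_t$. By (7), $a(\lambda_t)<1$.

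Take $\alpha_{32}=\alpha$ and all other parameters zero. The nonzero entries of $F=I-PA$ are among $f_{21}=f_{13}=t$, $f_{32}=(1-\alpha)t$ and $f_{31}=\alpha t^2$. Therefore
$$\det(I-W_F(\lambda))=1-b^2t^3\big(\alpha+(1-\alpha)a\big).\tag{20}$$
At $\lambda_t$ we have $b^2at^3=1$, so (20) equals $-b^2t^3\alpha(1-a)<0$. At $\lambda=1$ it equals $1-t^3>0$. Thus $\mathscr L_\omega(PA)$ has an eigenvalue in $(\lambda_t,1)$. □

## 5. Numerical Examples

The first two examples satisfy all the hypotheses of [2, Theorem 14] and violate its conclusion. In both, $\omega=1$ and $A$ is an $M$-matrix.

**Example 15.** Let
$$A=\begin{pmatrix}1&-0.1\\-0.1&1\end{pmatrix}.$$
Then $h_1=h_2=90/11$ and $\widehat\rho=1/100$. For $\alpha_1=\alpha_2=3$ we get $\rho(\mathscr L_1(P_1A))=(20/97)^2$, and for $\alpha_1=\alpha_2=-1$ we get $(20/101)^2$. Both values exceed $\widehat\rho$.

**Example 16.** Without block scaling, even parameters in $[0,1]$ can be harmful. Let
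$$A=\left(\begin{array}{cc|c}1&-0.9&-0.01\\-0.9&1&-0.01\\\hline-0.05&-0.05&1\end{array}\right).$$
Here $\widehat\rho=1/100$ and $h_1=990/1921>1/2$. For $\alpha_{12}=0.3$ and $\alpha_{21}=0$ we get $\rho(\mathscr L_1(P_1A))=2/97>\widehat\rho$. Corollary 12 admits $P_1$ for $0\le\alpha_{12}\le\beta_1=0.095$. Theorem 13 admits $P$ for all $\alpha_{12}\in[0,1]$, and $\alpha_{12}=1$ gives $\rho(\mathscr L_1(PA))=0$.

**Example 17.** Parameters above $1$ can be better than all parameters in $[0,1]$. Take the cyclic $M$-matrix with $n=3$ and $t^3=1/9$, and let $\omega=1/2$. Then $\widehat\rho=\theta=1/2$, so Theorem 13 admits the interval $[0,4/3]$.

Let $\alpha_{32}=\alpha$ be the only nonzero parameter. By (20), the eigenvalues of $\mathscr L_\omega(PA)$ are the roots of
$$16\left(\lambda-\tfrac14\right)^3=\lambda\left[\alpha\left(\lambda-\tfrac14\right)+\tfrac14(1-\alpha)(2\lambda+1)\right].$$
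For $\langle PA\rangle$, replace $\alpha$ and $1-\alpha$ by their moduli. Table 1 lists the spectral radii.

**Table 1.** Spectral radii in Example 17, to three decimals.

| $\alpha$ | $-1/2$ | $0$ | $1/2$ | $1$ | $4/3$ |
|---|---|---|---|---|---|
| $\rho(\mathscr L_\omega(PA))$ | 0.525 | 0.500 | 0.467 | 0.410 | 0.358 |
| $\rho(\mathscr L_\omega(\langle PA\rangle))$ | 0.577 | 0.500 | 0.467 | 0.410 | 0.500 |

Since $a\ge1$ on $(\sigma,1]$, formula (20) shows that $\alpha=1$ is the best choice in $[0,1]$. The endpoint $\alpha=4/3$ does better, although $PA$ is then not a $Z$-matrix. At this endpoint $\rho(\mathscr L_\omega(\langle PA\rangle))$ equals $\widehat\rho$ exactly, so the bound in (18) is attained.
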